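\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sv}{\overline{\sigma}}

\begin{document}

\title[Kreiss system norm and Cauchy's estimate]{Bounding transients by the Kreiss system norm via Cauchy's estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof that the transient peak $\mathcal M_0(G)$ and the Kreiss system norm $\mathcal K(G)$ of a stable, strictly proper linear system with $n$ states satisfy $\mathcal K(G)\leq \mathcal M_0(G)\leq en\,\mathcal K(G)$. We close the loop with a complex gain and apply Cauchy's estimate, in that gain, to the trace of the closed-loop matrix exponential. The factor $n$ is then just the number of eigenvalues, and neither Spijker's arc length lemma nor Hankel operators are needed. The same argument bounds the sum of the singular values of the impulse response by $en\,\mathcal K(G)$, and it carries over to discrete time.
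\end{abstract}

\maketitle

\section{Introduction}
Stability of the linear system
\begin{equation}
\label{system}
\dot x = Ax+Bw, \qquad z=Cx
\end{equation}
with $n$ states does not prevent its response from growing large before it decays. Writing $G(s)=C(sI-A)^{-1}B$, this effect is measured in the time domain by the {\it worst case transient peak norm}
\[
\mathcal M_0(G)=\sup_{t\geq 0}\sv\left(Ce^{At}B\right),
\]
and in the frequency domain by the {\it Kreiss system norm}
\[
\mathcal K(G)=\sup_{\re(s)>0}\re(s)\,\sv\left(G(s)\right).
\]
Apkarian and Noll \cite{AN} introduced $\mathcal K(G)$ as a substitute for $\mathcal M_0(G)$ in controller design, extending their work \cite{AN20} on matrices. The substitution rests on their main estimate \cite[Thm.~2]{AN}, valid for stable $A$:
\begin{equation}
\label{main}
\mathcal K(G)\leq \mathcal M_0(G)\leq en\,\mathcal K(G).
\end{equation}
For $B=C=I_n$ this is the continuous-time Kreiss matrix theorem; see \cite{Kreiss,TE}.

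The difficulty lies in the right hand inequality. For matrix powers, linear dependence on $n$ was obtained by Tadmor \cite{Tadmor}. LeVeque and Trefethen \cite{LT} reached the constant $2en$, and Spijker \cite{Spijker} reduced it to $en$. The proof in \cite{AN} follows this route. It inverts the Laplace transform along a vertical line, integrates by parts, and then invokes {\it Spijker's lemma}: a rational function $q$ of degree $n$ without poles on that line maps it to a curve of length at most $2\pi n\sup|q|$, the supremum being taken on the line. The lemma needs a proof of its own, for instance by averaging projections and counting intersections \cite{Spijker,WT}, or, in the case required here, by a Bernstein inequality for rational functions \cite{LMR}.

Closest to the present note is recent work of Nguyen-Cung and Nguyen \cite{NN} on powers of $J$-selfadjoint matrices, which also avoids arc length. Their Lemma~3.1 writes a Taylor coefficient as the trace of a Hankel operator composed with a reflection, and bounds this trace by rank times norm. That part of their argument does not use selfadjointness, so it gives a short proof of the discrete-time Kreiss theorem. It requires the construction of the operator on $\ell^2$, a bound on its rank, a bound on its norm through Parseval's identity, and trace norm inequalities.

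Our aim is to prove (\ref{main}) using only eigenvalues of $n\times n$ matrices and Cauchy's estimate. The idea is to close the loop in (\ref{system}) by $w=\delta\Delta z$, where $\Delta$ is a fixed contraction and $\delta\in\mathbb C$, and to consider
\[
f(\delta)=\Tr e^{(A+\delta B\Delta C)t}.
\]
The Kreiss norm limits how far the closed-loop eigenvalues can move to the right, and therefore limits the size of $f$. On the other hand, $f'(0)$ reproduces the impulse response at time $t$. The eigenvalue bound is the classical small gain argument behind stability radii \cite{HP} and the pseudospectral description of the Kreiss constant \cite{TE}, and the formula for the derivative of a trace is standard. Our contribution is to combine them through Cauchy's estimate in $\delta$, a step for which we know no earlier source.

Section \ref{sect-Kreiss} contains two elementary facts about $\mathcal K(G)$, and Section \ref{sect-main} completes the proof of (\ref{main}). Two by-products follow in Section \ref{sect-more}, and Section \ref{sect-conclusion} concludes.

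\section*{Notation}
Throughout, $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times m}$ and $C\in\mathbb C^{p\times n}$, which includes real data. We call $A$ stable if its eigenvalues have negative real parts. The singular values of a matrix $M$ are $\sv(M)=\sigma_1(M)\geq\sigma_2(M)\geq\dots$, its conjugate transpose is $M^H$, and its trace is $\Tr M$. A contraction is a matrix $\Delta\in\mathbb C^{m\times p}$ with $\sv(\Delta)\leq 1$. Cauchy's estimate is the inequality $|f'(0)|\leq r^{-1}\max_{|\delta|=r}|f(\delta)|$, valid for entire $f$ and every $r>0$.

\section{Kreiss system norm}
\label{sect-Kreiss}
We begin with the easy half of (\ref{main}).

\begin{proposition}
\label{lower}
If $A$ is stable, then $\mathcal K(G)\leq\mathcal M_0(G)<\infty$.
\end{proposition}

\begin{proof}
Stability makes $e^{At}$ bounded on $t\geq0$. For $\re(s)>0$ we have $G(s)=\int_0^\infty e^{-st}Ce^{At}B\,dt$, hence $\sv(G(s))\leq\mathcal M_0(G)/\re(s)$.
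\end{proof}

The next lemma is the only place where the upper estimate uses the definition of $\mathcal K(G)$.

\begin{lemma}
\label{gain}
Let $A$ be stable, $\Delta$ a contraction, and $\delta\in\mathbb C$. Then every eigenvalue $s$ of $A+\delta B\Delta C$ satisfies $\re(s)\leq|\delta|\,\mathcal K(G)$.
\end{lemma}

\begin{proof}
We may assume $\re(s)>0$, so that $sI-A$ is invertible. An eigenvector $v\neq0$ satisfies $v=\delta(sI-A)^{-1}B\Delta Cv$. Therefore $Cv\neq0$ and $Cv=\delta G(s)\Delta Cv$. Taking norms gives
\[
1\leq|\delta|\,\sv(G(s))\leq|\delta|\,\mathcal K(G)/\re(s).\qedhere
\]
\end{proof}

\section{Norm estimate}
\label{sect-main}

\begin{theorem}
\label{thm}
Let $G(s)=C(sI-A)^{-1}B$, with $A$ stable and of size $n\times n$. Then
\[
\mathcal K(G)\leq\mathcal M_0(G)\leq en\,\mathcal K(G).
\]
\end{theorem}

\begin{proof}
The left hand inequality is Proposition \ref{lower}. For the right hand one, fix $t>0$, a number $\kappa>\mathcal K(G)$ and a contraction $\Delta$. Put $E=B\Delta C$ and
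\[
f(\delta)=\Tr e^{(A+\delta E)t}=\sum_{k=0}^\infty\frac{t^k}{k!}\Tr\left[(A+\delta E)^k\right].
\]
The series converges uniformly on bounded sets, so $f$ is entire and may be differentiated termwise. By cyclicity of the trace, the coefficient of $\delta$ in $\Tr[(A+\delta E)^k]$ is $k\Tr(A^{k-1}E)$ for $k\geq1$. Hence
\[
f'(0)=t\Tr\left(e^{At}E\right)=t\Tr\left(Ce^{At}B\Delta\right).
\]
Moreover, $f(\delta)$ is the sum of $e^{st}$ over the $n$ eigenvalues $s$ of $A+\delta E$, counted with multiplicity. Lemma \ref{gain} therefore gives
\[
|f(\delta)|\leq n\,e^{t\kappa|\delta|}.
\]
Cauchy's estimate on the circle $|\delta|=1/(t\kappa)$ now yields $|f'(0)|\leq en\,t\kappa$. Dividing by $t$ and letting $\kappa\downarrow\mathcal K(G)$, we obtain
\begin{equation}
\label{trace}
\left|\Tr\left(Ce^{At}B\Delta\right)\right|\leq en\,\mathcal K(G),
\end{equation}
which extends to $t=0$ by continuity. For $\Delta=\eta\xi^H$ with unit vectors $\eta\in\mathbb C^m$ and $\xi\in\mathbb C^p$, the left hand side is $|\xi^HCe^{At}B\eta|$. Its supremum over $\xi$, $\eta$ and $t\geq0$ is $\mathcal M_0(G)$.
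\end{proof}

\begin{remark}
The following observation, not used in the proof, explains why no arc length has to be estimated. For a minimal single-input single-output system with $\Delta=1$ and $\delta\neq0$, the closed-loop eigenvalues are the $n$ solutions of $G(s)=1/\delta$. As $\delta$ runs through Cauchy's circle, they run through the level curve $|G(s)|=t\kappa$. This curve takes the place of the vertical line used in \cite{AN}. Its image under $G$ is a circle covered $n$ times, whereas the image of the line is a complicated curve whose length calls for Spijker's lemma.
\end{remark}

\section{Further estimates}
\label{sect-more}

\subsection{Sum of the singular values}
Theorem \ref{thm} used (\ref{trace}) only for $\Delta$ of rank one. A different choice controls all singular values at once.

\begin{corollary}
\label{nuclear}
Under the hypotheses of Theorem \ref{thm},
\[
\sum_i\sigma_i\left(Ce^{At}B\right)\leq en\,\mathcal K(G)\qquad\text{for all } t\geq0.
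\]
\end{corollary}

\begin{proof}
Write $Ce^{At}B=U\Sigma V^H$, where $\Sigma$ is the square diagonal matrix of singular values and $U,V$ have orthonormal columns. Then (\ref{trace}) with $\Delta=VU^H$ reads $\Tr\Sigma\leq en\,\mathcal K(G)$.
\end{proof}

\begin{example}
For $A=-I_n$ and $B=C=I_n$ we have $\mathcal K(G)=1$, and the singular values at $t=0$ add up to $n$. Thus the constant in Corollary \ref{nuclear} is within a factor $e$ of the best possible one, for every $n$.
\end{example}

\subsection{Discrete time}
Replacing the exponential by a power recovers the known bound for matrix powers \cite{Spijker}, here in system form.

\begin{proposition}
Suppose the eigenvalues of $A$ lie in the open unit disk, and put $\mathcal K_d(G)=\sup_{|s|>1}(|s|-1)\,\sv(G(s))$. Then for every integer $k\geq1$,
\[
\sv\left(CA^kB\right)\leq\left(1+\tfrac1k\right)^k n\,\mathcal K_d(G)\leq en\,\mathcal K_d(G).
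\]
\end{proposition}

\begin{proof}
The number $\mathcal K_d(G)$ is finite, because $G$ is continuous on $|s|\geq1$ and is $O(1/|s|)$ at infinity. Fix $\kappa>\mathcal K_d(G)$ and a contraction $\Delta$. As in Lemma \ref{gain}, an eigenvalue $s$ of $A+\delta B\Delta C$ with $|s|>1$ satisfies $1\leq|\delta|\,\sv(G(s))$, so all eigenvalues satisfy $|s|\leq1+\kappa|\delta|$. For the polynomial $f(\delta)=\Tr[(A+\delta B\Delta C)^{k+1}]$ we therefore have
\[
f'(0)=(k+1)\Tr\left(CA^kB\Delta\right),\qquad |f(\delta)|\leq n(1+\kappa|\delta|)^{k+1}.
\]
Cauchy's estimate on $|\delta|=1/(k\kappa)$ gives $|\Tr(CA^kB\Delta)|\leq(1+1/k)^kn\kappa$. Now let $\kappa\downarrow\mathcal K_d(G)$ and choose $\Delta=\eta\xi^H$ as before.
\end{proof}

\section{Conclusion}
\label{sect-conclusion}
The Kreiss system norm of a stable system bounds the real parts of the closed-loop eigenvalues under complex feedback. Applying Cauchy's estimate to a trace turns this into the transient bound $\mathcal M_0(G)\leq en\,\mathcal K(G)$. The factor $n$ counts the eigenvalues, and the factor $e$ is the minimum of $e^r/r$ over $r>0$.

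\end{document}
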